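\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,booktabs,natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Inf}{\operatorname{Inf}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\tX}{\tilde{\mathbf{X}}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cG}{\mathcal{G}}

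\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{example}[thm]{Example}
\newtheorem{ass}{Assumption}

\title{An Exact Minimax Bound for Graphical Adjustment in Linear Network Models with Hidden Interference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine by how much the graphical adjustment estimator of Spohn, Henckel and Maathuis can be improved when part of the interference is not modelled. To their linear outcome equation we add an unknown centred function of other units' covariates, with variance at most $v$ and total influence at most $\kappa v$. We assume that the known interference features are bounded and have a common mean, and that the known and hidden dependency graphs satisfy degree conditions and form no short mixed cycles. Under further regularity conditions we compute the asymptotic minimax risk for global treatment effects, over all estimators and with its exact constant. If the covariates that spill over take finitely many values, anchor regression attains it. Least squares adjusted for the parents of the outcome is within a factor $(\kappa+2)^2/(4\kappa+4)$ of this risk. The factor is sharp, and it equals $9/8$ when the hidden term is a sum of contributions from single units. For discrete covariates and a saturated model for the outcome's covariate parents, one d-separation in the generic graph decides whether least squares is minimax for every compatible distribution.
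\end{abstract}

\section{Introduction}

When units interact, the outcome of one unit can depend on the variables of others. This is known as interference \citep{cox}. A person's illness may depend on whether the members of their household are vaccinated, and also on how much their colleagues travel. An analyst will often have data on the first kind of contact and none on the second.

\citet{spohn} showed that recorded contacts can be handled with graphical tools developed for i.i.d.\ data. They summarize the interference by known features and collapse the causal graph on all $N$ units to a \emph{generic graph} on a single unit. They then read off a valid adjustment set and fit a linear regression. Their first caveat is that all features must be known. Suppose that one has been left out, and that it is independent of the unit's own covariates, treatment and known features. It then merges with the error term, and the generic graph does not change. This raises three questions.

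First, does the omitted feature cost more than independent noise of the same variance? Second, how much could be gained by replacing adjustment with any other estimator? In the i.i.d.\ setting, and in the absence of mediators, the best adjustment set consists of the covariate parents of the outcome \citep{hpm,rs}. \citet{spohn} suggest that this carries over to their running example. Third, can we tell from the generic graph whether there is anything to gain?

In this paper we answer these questions for the linear outcome model with an added \emph{hidden feature}. This is an unknown centred function of certain variables $\bS$ of other units, which we call the \emph{sources}. Its variance is at most $v$ and its total influence is at most $\kappa v$, where $\kappa=k$ covers interactions among up to $k$ units. We require bounded known features with a common mean, conditions on moments and degrees, and that the known and hidden dependency graphs form no short mixed cycles (Assumptions \ref{ass:known} and \ref{ass:hidden}). The target is the global treatment effect if the sources are covariates. If there are no known features, we also cover the effect of a unit's own treatment, for arbitrary sources.

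Our main result is the exact asymptotic minimax risk (Theorems \ref{thm:lower} and \ref{thm:upper}). It contains a term proportional to $\kappa v$ that is absent under independent noise. The reason is that reciprocal interference can imitate a weak edge from a unit's own sources to its outcome. The optimal response is to adjust for the sources partially. Ordinary least squares (OLS) adjusted for the parents of the outcome loses at most the factor
\[
\frac{(\kappa+2)^2}{4(\kappa+1)},
\]
which is $9/8$ for $\kappa=1$ (Theorem \ref{thm:ratio}). This factor is approached in the graph of the running example of \citet{spohn}. For discrete covariates, a saturated model for the covariate parents $\bP$ of the outcome, and covariate sources, OLS is minimax for all compatible distributions if and only if $\bP$ d-separates the treatment from the remaining sources (Theorem \ref{thm:graph}).

Closest in subject is the work of \citet{savje} and \citet{liwager}, who derive rates and limit laws for specific estimators under unknown or random interference, and of \citet{egami}, who studies the bias caused by an unobserved network. For experiments on a known network, \citet{kandiros} and \citet{karwa} bound the minimax rate over designs and estimators. \citet{delarue} and \citet{borusyak} optimize worst-case risk within the classes of static linear estimators and recentred instrumental variable estimators, respectively. We are not aware of an earlier exact minimax constant over all estimators under unknown interference of this kind, or of a graphical criterion for attaining it.

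Several of our tools come from elsewhere. The optimal estimator is the anchor regression of \citet{anchor}. The form of the efficiency factor is that of Kantorovich's inequality, which has long been used to compare ordinary and generalized least squares \citep{bloomfield}. The lower bound follows the strategy of \citet{pinsker}, using a Gaussian prior that concentrates on the model. Our prior consists of the local fields of a mixed $p$-spin model \citep{panchenko}. Its effect resembles the local violations of exclusion restrictions studied by \citet{conley} and \citet{armstrong}, although in our model no restriction of the generic graph is violated.

Section \ref{sec:prelim} sets up the model and the risk. Section \ref{sec:lower} gives the lower bound. Section \ref{sec:eff} shows that it is sharp and compares it with adjustment, and Section \ref{sec:disc} discusses limitations. All proofs are in the appendix.

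\section{Preliminaries}\label{sec:prelim}

Each of $N$ units has covariates $\bC_i$, a binary treatment $W_i$ and a real outcome $Y_i$, all observed. We write $\bV_i=(\bC_i,W_i)$. As in \citet{spohn}, a variable without an index is generic, a bar collects a variable over all units, and $\bar\bV_{-j}$ omits unit $j$.

\begin{example}\label{ex:intro}
Let $W_i$ be vaccination and $Y_i$ the severity of a disease. The fraction of vaccinated household members is a known feature. People who travel often are more likely to be vaccinated, and they may also bring the disease to their workplace. If travel is recorded but workplaces are not, the travel of person $i$'s colleagues is a hidden feature, and travel is its source.
\end{example}

\subsection{Explicit Models with Hidden Features}

The generic graph $\cG$ is a directed acyclic graph in which no covariate is a descendant of $W$ and the outcome $Y$ has no children. The known features are not adjacent to any covariate. We write $\bP\subseteq\bC$ for the covariates that are parents of $Y$. They form a valid adjustment set. We fix a set of sources $\bS\subseteq\bC\cup\{W\}$.

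\begin{ass}\label{ass:sem}
The $\bV_i$ are i.i.d.\ with a law $Q$ that is Markov to the subgraph of $\cG$ on $\bC\cup\{W\}$. For nonrandom sets $B_i,H_i\subseteq\{1,\dots,N\}\setminus\{i\}$,
\begin{align}
&\bX_i\leftarrow h_i(W_j:j\in B_i),\qquad F_i\leftarrow f_i(\bS_j:j\in H_i),\notag\\
&Y_i\leftarrow g(\bP_i)+aW_i+(1-W_i)\tX_i^T\bb_0+W_i\tX_i^T\bb_1+F_i+\epsilon_i,\label{eq:outcome}
\end{align}
where $\tX_i=\bX_i-\E[\bX_i]$. The function $g$ lies in a known finite-dimensional space $\cP$ of functions of $\bP$ that contains the constants. The $\epsilon_i$ are i.i.d., independent of $\bar\bV$, and have mean zero and variance at most $\sigma^2$, where $\sigma>0$. The $h_i$ and $B_i$ are known, while the $f_i$ and $H_i$ are not.
\end{ass}

The features $\bX_i$ have a fixed dimension, which may be zero. For finite-valued $\bP$ we call $\cP$ \emph{saturated} if it contains all functions of $\bP$.

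Put $B_i^+=B_i\cup\{i\}$ and $H_i^+=H_i\cup\{i\}$. The \emph{known dependency graph} $D^X$ joins $i\ne j$ if $B_i^+\cap B_j^+\neq\emptyset$. We denote its maximal degree by $d_X$. The \emph{hidden dependency graph} $D^F$ is defined in the same way from the sets $H_i^+$. We fix treatment probabilities $\pi\ne\eta$ and write $\E_\theta$ for the expectation under the intervention that treats the units independently with probability $\theta$.

\begin{ass}\label{ass:known}
The law $Q$ does not depend on $N$, and
\begin{enumerate}[i)]
\item the functions in $\cP$ have finite moments of all orders, $W\notin\cP$ in $L^2(Q)$, and $\bS$ is not almost surely constant,
\item the $\bX_i$ are uniformly bounded, have a common mean $\boldsymbol\mu$, and $N^{-1}\sum_i\E[\tX_i\tX_i^T]$ converges to an invertible matrix $\Sigma_X$,
\item $\boldsymbol\Delta_N(\theta):=N^{-1}\sum_i\E_\theta[\bX_i]-\boldsymbol\mu$ converges for $\theta=\pi$ and $\theta=\eta$,
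\item $d_X=o(N^{1/4})$.
\end{enumerate}
\end{ass}

With a common mean, $F_i=0$ and affine $g$, equation \eqref{eq:outcome} is a reparametrization of the outcome model of \citet{spohn}. Conditions iii) and iv) are theirs. The mean is common, for example, for the fraction of treated neighbours in any network in which every unit has a neighbour.

We measure the complexity of a hidden feature by the \emph{influences}
\[
\Inf_j(F_i):=\E\big[\Var(F_i\mid\bar\bV_{-j})\big].
\]
We fix constants $v\ge0$ and $\kappa\ge1$, and a sequence $d_F=d_F(N)$ with
\begin{equation}\label{eq:degree}
d_F/\log N\to\infty\qquad\text{and}\qquad d_F(1+d_X)=o(N).
\end{equation}

\begin{ass}\label{ass:hidden}
The hidden features satisfy
\begin{enumerate}[i)]
\item $\E[F_i]=0$, $\E[F_i^2]\le v$ and $\sum_j\Inf_j(F_i)\le\kappa v$ for all $i$,
\item $D^F$ has maximal degree at most $d_F$,
\item $D^X$ and $D^F$ have no common edge, no triangle uses edges of both, and no cycle of length four alternates between them.
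\end{enumerate}
\end{ass}

Condition iii) says that the two networks are locally unrelated. It is void when there are no known features. It implies $H_i\cap B_i^+=\emptyset$, so $F_i$ is independent of $(\bV_i,\bX_i)$. Each unit on its own therefore follows the model without hidden features, with error term $e_i:=F_i+\epsilon_i$ and the same generic graph.

\begin{example}
In the Hoeffding decomposition of $F_i$, a component involving $l$ units contributes $l$ times its variance to the total influence. So $\kappa=1$ covers all sums $\sum_jf_{ij}(\bS_j)$, including weighted neighbourhood averages, and $\kappa=k$ covers interactions among at most $k$ units. For the centred majority of an odd number $d$ of fair binary sources one can take $\kappa\sim\sqrt{2d/\pi}$.
\end{example}

\subsection{Target Effects and Risk}

Our target is
\begin{equation}\label{eq:target}
\tau_N:=wa+\bw_{0,N}^T\bb_0+\bw_{1,N}^T\bb_1,
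\end{equation}
where $w=\pi-\eta$,
\[
\bw_{0,N}=(1-\pi)\boldsymbol\Delta_N(\pi)-(1-\eta)\boldsymbol\Delta_N(\eta)\quad\text{and}\quad
\bw_{1,N}=\pi\boldsymbol\Delta_N(\pi)-\eta\boldsymbol\Delta_N(\eta).
\]
We denote the limits of these vectors by $\bw_0$ and $\bw_1$. If $\bS\subseteq\bC$, interventions on the treatments leave the $F_i$ unchanged. Taking expectations in \eqref{eq:outcome} then shows that $\tau_N$ is the global treatment effect
\[
\tau_N(\pi,\eta)=\frac1N\sum_{i=1}^N\big(\E_\pi[Y_i]-\E_\eta[Y_i]\big).
\]
If $W\in\bS$, then $\tau_N$ omits the part of this effect that passes through the hidden features. Proposition \ref{prop:W} explains why we omit it. For any $\bS$, if there are no known features and $(\pi,\eta)=(1,0)$, then $\tau_N=a$ is the expected average treatment effect (EATE) of \citet{savje}.

Let $\mathcal M_N$ be the set of all choices of $g,a,\bb_0,\bb_1$, hidden features and error law that satisfy Assumptions \ref{ass:sem} and \ref{ass:hidden}, for fixed $Q$ and fixed known features. For a sequence $\hat\tau$ of estimators define
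\[
\underline R(\hat\tau):=\lim_{L\to\infty}\liminf_{N\to\infty}\sup_{\mathcal M_N}\E\big[\min\{N(\hat\tau_N-\tau_N)^2,L\}\big],
\]
and define $\overline R(\hat\tau)$ with $\limsup$ in place of $\liminf$. If they agree we write $R(\hat\tau)$. The truncation at $L$ removes the effect of rare degenerate samples, such as those with no treated unit.

\section{A Lower Bound for All Estimators}\label{sec:lower}

\subsection{The Minimax Constant}

Norms and inner products of functions of $\bV$ are taken in $L^2(Q)$. Let $\Pi u=\E[u\mid\bS]$, let $p=\Prob(W=1)$, and put
\[
\cU:=\{u\in L^2(Q):u\perp\cP,\ \ip uW=1\},\qquad
K:=\frac{\bw_0^T\Sigma_X^{-1}\bw_0}{1-p}+\frac{\bw_1^T\Sigma_X^{-1}\bw_1}{p}.
\]
The elements of $\cU$ are the weights that remove the confounding, in the sense that $\E[u(\bV_i)Y_i]=a$. Without known features, $K=0$. Define
\begin{equation}\label{eq:rho}
\rho(u):=(\sigma^2+v)\big(K+w^2\norm u^2\big)+\kappa v\,w^2\norm{\Pi u}^2,\qquad\rho^*:=\min_{u\in\cU}\rho(u).
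\end{equation}

The minimizer is explicit. Let $\cL=\cP+\R W$, and let $\bphi$ be a basis of $\cP$ starting with the constant $1$, followed by $W$. Let $\mathbf e_W$ be the last coordinate vector. For $\gamma>0$ put $\Lambda_\gamma=I-\Pi+\gamma\Pi$ and
\begin{equation}\label{eq:ugamma}
u_\gamma:=(\Lambda_\gamma\bphi)^T\,\E\big[\bphi(\Lambda_\gamma\bphi)^T\big]^{-1}\mathbf e_W .
\end{equation}
This is the only element of $\cU\cap\Lambda_\gamma\cL$. By Lemma \ref{lem:hilbert}, the unique minimizer in \eqref{eq:rho} is $u_{\gamma^*}$, where
\[
\gamma^*:=\frac{\sigma^2+v}{\sigma^2+(1+\kappa)v}\in\Big(\frac1{1+\kappa},1\Big].
\]

\begin{thm}[Lower bound]\label{thm:lower}
Suppose that Assumption \ref{ass:known} and condition \eqref{eq:degree} hold. Then every sequence of estimators satisfies $\underline R(\hat\tau)\ge\rho^*$. This remains true if the estimators may use $Q$, $\sigma$, $v$, $\kappa$ and the sets $H_i$.
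\end{thm}

For comparison, let $\tilde W$ be the residual of $W$ after projection on $\cP$, so that $u_1=\tilde W/\norm{\tilde W}^2$. If the errors $e_i$ were independent noise of variance $\sigma^2+v$, the asymptotic variance of \citet{spohn} for the adjustment set $\bP$ would be
\[
\rho_0:=(\sigma^2+v)\big(K+w^2\norm{u_1}^2\big).
\]
Since $u_1$ is the unique element of $\cU$ of least norm, $\rho^*>\rho_0$ exactly when $v>0$ and $\E[\tilde W\mid\bS]\neq0$. In that case no estimator achieves the precision suggested by the distribution of a single unit. Note also that $\rho^*$ is the same for all degree bounds $d_F$ in the range \eqref{eq:degree}.

\subsection{The Least Favourable Hidden Features}

We describe the idea of the proof for $\kappa=1$. Split the units into blocks of a slowly growing size $m$, and let $s_j$ be a standardized function of $\bS_j$. Within a block put
\[
F_i=\sqrt{\frac v{m-1}}\sum_{j\ne i}\vartheta_{ij}s_j,
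\]
where the weights $\vartheta_{ij}=\vartheta_{ji}$ are independent standard normal variables. Given the sources, the vector of the $F_i$ is Gaussian, with variances close to $v$ and covariances $vs_is_j/(m-1)$. It thus behaves like independent noise plus a term $\beta s_i$, where $\beta$ is a block-specific coefficient of variance about $v/m$. The data look as if there were a weak edge $\bS_i\to Y_i$, although no $F_i$ depends on $\bS_i$. Symmetric interactions of order $k$ multiply the variance of $\beta$ by $k$.

The same blocks show that the full global effect is out of reach when treatments act through hidden features. The mechanism is related to the collinearity described by \citet{hayes}.

\begin{prop}[Hidden treatment spillover]\label{prop:W}
Suppose that Assumption \ref{ass:known} and condition \eqref{eq:degree} hold, that $W\in\bS$ and that $v>0$. If $\tau_N$ is replaced by the full global effect $\tau_N(\pi,\eta)$, then $\underline R(\hat\tau)=\infty$ for every sequence of estimators.
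\end{prop}

\section{Efficiency of Adjustment}\label{sec:eff}

\subsection{Attaining the Bound by Partial Adjustment}

Let $\bM_i=(\bphi(\bV_i)^T,(1-W_i)\tX_i^T,W_i\tX_i^T)^T$, and let $\bar\bM$ be the matrix with rows $\bM_i^T$. Let $A$ be a function of $\bS$ with finitely many values, each of positive probability. Let $\hat\Pi$ be the $N\times N$ matrix that averages over units with the same value of $A$. For $\gamma\in(0,1]$ put $\hat\Lambda_\gamma=I-\hat\Pi+\gamma\hat\Pi$ and
\begin{equation}\label{eq:est}
\hat\tau^A_\gamma:=\boldsymbol\omega_N^T\big(\bar\bM^T\hat\Lambda_\gamma\bar\bM\big)^{-1}\bar\bM^T\hat\Lambda_\gamma\bar{\mathbf Y},\qquad
\boldsymbol\omega_N=(w\mathbf e_W^T,\bw_{0,N}^T,\bw_{1,N}^T)^T .
\end{equation}
We set the estimator to zero if the inverse does not exist. This is anchor regression with anchor $A$ \citep{anchor}. Centring the features only changes the parametrization, so the estimator can be computed without knowing $\boldsymbol\mu$ or $Q$. For $\gamma=1$ it is the estimator of \citet{spohn} with adjustment set $\bP$, which we denote by $\hat\tau^{\mathrm{OLS}}$. Smaller values of $\gamma$ move it towards also adjusting for $A$.

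Let $u_\gamma^A$ be defined by \eqref{eq:ugamma} with $\E[\,\cdot\mid A]$ in place of $\Pi$.

\begin{thm}[Exact risk]\label{thm:upper}
Suppose that Assumption \ref{ass:known} and condition \eqref{eq:degree} hold. Then $R(\hat\tau^A_\gamma)=\rho(u_\gamma^A)$ for all $A$ and $\gamma$ as above. In particular,
\begin{enumerate}[i)]
\item $R(\hat\tau^{\mathrm{OLS}})=\rho(u_1)$,
\item $R(\hat\tau^{\bS}_{\gamma^*})=\rho^*$ if $\bS$ takes finitely many values,
\item $\inf_AR(\hat\tau^A_{\gamma^*})=\rho^*$ in general.
\end{enumerate}
\end{thm}

Together with Theorem \ref{thm:lower}, this shows that $\rho^*$ is the asymptotic minimax risk. The next theorem bounds the possible gain over adjustment.

\begin{thm}[Efficiency of least squares]\label{thm:ratio}
Suppose that Assumption \ref{ass:known} and condition \eqref{eq:degree} hold. Then
\begin{equation}\label{eq:ratio}
\frac{R(\hat\tau^{\mathrm{OLS}})}{\rho^*}\le\frac{(1+\gamma^*)^2}{4\gamma^*}\le\frac{(\kappa+2)^2}{4(\kappa+1)}.
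\end{equation}
If $\bS$ takes finitely many values, then $R(\hat\tau^{\bS}_\gamma)/\rho^*\le(\gamma+\gamma^*)^2/(4\gamma\gamma^*)$ for all $\gamma\in(0,1]$.
\end{thm}

The second statement shows that little knowledge of $\sigma$ and $v$ is needed. For $\kappa=1$, the fixed choice $\gamma=1/\sqrt2$ has risk below $1.031\,\rho^*$, whatever their values.

\subsection{A Graphical Criterion}

We now ask in which graphs there is something to gain. For covariate sources there are only two cases.

\begin{thm}[Graphical criterion]\label{thm:graph}
Let $\bS\subseteq\bC$ and $v>0$, and consider models satisfying Assumption \ref{ass:known} and condition \eqref{eq:degree}.
\begin{enumerate}[i)]
\item Suppose that $\bP$ d-separates $W$ from $\bS\setminus\bP$ in $\cG$. Then $R(\hat\tau^{\mathrm{OLS}})=\rho^*=\rho_0$ whenever $\E[W\mid\bP]\in\cP$, and in particular whenever $\cP$ is saturated.
\item Suppose that it does not. Take binary covariates, saturated $\cP$ and no known features. Then
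\[
\sup_Q\frac{R(\hat\tau^{\mathrm{OLS}})}{\rho^*}=\frac{(1+\gamma^*)^2}{4\gamma^*},
\]
where $Q$ ranges over the strictly positive laws that are Markov to $\cG$. For every $Q$ at which this ratio exceeds one, it also exceeds one when known features are added.
\end{enumerate}
\end{thm}

The following example shows that \eqref{eq:ratio} is also sharp in the presence of known features. It shows as well that $\bP$ need not be the best adjustment set.

\begin{example}\label{ex:running}
Take the graph of the running example of \citet{spohn}, in which $C_1\to C_2\to W\leftarrow C_3$ and $\bP=\{C_1\}$. Let the instrument $C_3$ be the only source. Let $C_1$ be a fair binary variable, let $C_2=C_1$, and let $C_3$ take the values $-1,0,1$ with probabilities $\delta/2,1-\delta,\delta/2$. Put $W=C_2$ if $C_3=0$, and $W=(1+C_3)/2$ otherwise. Let $\cP$ be spanned by $1$ and $C_1$, and take any known features satisfying Assumption \ref{ass:known}. As $\delta\to0$ and $\sigma^2/v\to0$, the risks divided by $\rho_0$ have the following limits.
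\begin{center}\upshape
\begin{tabular}{lccc}
\toprule
Estimator & General $\kappa$ & $\kappa=1$ & $\kappa=6$\\
\midrule
OLS adjusted for $\{C_1\}$ & $(\kappa+2)/2$ & $3/2$ & $4$\\
OLS adjusted for $\{C_1,C_3\}$ & $2$ & $2$ & $2$\\
Minimax estimator $\hat\tau^{\bS}_{\gamma^*}$ & $2(\kappa+1)/(\kappa+2)$ & $4/3$ & $7/4$\\
\bottomrule
\end{tabular}
\end{center}
The ratio of the first row to the last is the final bound in \eqref{eq:ratio}. For $\kappa>2$, adjusting for the instrument lowers the worst-case risk, which reverses the i.i.d.\ ordering.
\end{example}

There are two further cases in which nothing can be gained. In the first, only treatments spill over, as in the general explicit model of \citet{spohn}. The second includes the case that nothing is known about the sources.

\begin{cor}[Treatments as sources]\label{cor:W}
Suppose that Assumption \ref{ass:known} and condition \eqref{eq:degree} hold. If $\bS=\{W\}$ or $\bS\supseteq\bP\cup\{W\}$, then $R(\hat\tau^{\mathrm{OLS}})=\rho^*$. Without known features, the minimax risks for the EATE are, respectively,
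\[
\frac{\sigma^2+v}{\norm{\tilde W}^2}+\frac{\kappa v}{p(1-p)}\qquad\text{and}\qquad\frac{\sigma^2+(1+\kappa)v}{\norm{\tilde W}^2}.
\]
\end{cor}

\section{Discussion}\label{sec:disc}

For $v=0$ our results reduce to the classical optimality of least squares, which confirms the adjustment set suggested by \citet{spohn} in the minimax sense. Under our assumptions, their estimator also withstands the omission of a neighbourhood average. Its worst-case risk then exceeds the best possible by at most one eighth. For hidden features with high-order interactions the loss can grow linearly in $\kappa$, and partial adjustment for the sources removes it.

The results have three limitations. First, the least favourable features have coefficients of both signs. If the spillovers are known to be monotone, the upper bounds on the risks still hold, but we have not shown that the lower bound does. Second, the hidden feature does not interact with the unit's own treatment, and it is separated from the known features by Condition iii) of Assumption \ref{ass:hidden}. Some such condition is needed, since the covariates of a unit in $B_i$ could otherwise confound the effect of $\bX_i$. Third, our statements concern worst-case risk, and we do not claim a Gaussian limit for each individual hidden feature.

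\appendix

\section{Preparatory Results}

We write $|\cdot|$ for the Euclidean norm. Suppose that each $\chi_i$ is a function of the units in $B_i^+$, and that the second moments are uniformly bounded. Then each $\chi_i$ is correlated with at most $d_X$ others, so
\begin{equation}\label{eq:lln}
\frac1N\sum_i(\chi_i-\E[\chi_i])=O_P\Big(\sqrt{(1+d_X)/N}\Big).
\end{equation}

Put $J(u)=\ip u{\Lambda_{1/\gamma^*}u}$. Since $1/\gamma^*-1=\kappa v/(\sigma^2+v)$, we have
\begin{equation}\label{eq:rhoJ}
\rho(u)=(\sigma^2+v)\big(K+w^2J(u)\big).
\end{equation}
Let $\Pi_{\cP}$ be the orthogonal projection on $\cP$, and define
\[
c:=\norm{\Pi\tilde W}^2/\norm{\tilde W}^2,\qquad\iota:=\norm{\Pi_{\cP}\Pi\tilde W}/\norm{\tilde W}.
\]

\begin{lemma}[The quadratic problem]\label{lem:hilbert}
The unique minimizer of $J$ on $\cU$ is $u_{\gamma^*}$. With $J^*=J(u_{\gamma^*})$,
\begin{equation}\label{eq:hilbert}
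\frac{J(u_\gamma)}{J^*}\le\frac{(\gamma+\gamma^*)^2}{4\gamma\gamma^*}\qquad\text{and}\qquad
\frac{J(u_1)}{J^*}\ge\frac{(1-c+c/\gamma^*)(1-c+c\gamma^*)}{(1+\iota/\gamma^*)^2}.
\end{equation}
\end{lemma}

\begin{proof}
We use that $\Lambda_\gamma\Lambda_{\gamma'}=\Lambda_{\gamma\gamma'}$, and that the difference of two elements of $\cU$ is orthogonal to $\cL$. As $\Lambda_{1/\gamma^*}u_{\gamma^*}\in\cL$, every $u\in\cU$ satisfies $J(u)=J^*+J(u-u_{\gamma^*})$. This proves the first claim.

Write $u_\gamma=\Lambda_\gamma\ell$ with $\ell\in\cL$. Put $\nu=\ip\ell{\Lambda_\gamma\ell}$, $t=\gamma\norm{\Pi\ell}^2/\nu\in[0,1]$ and $q=\gamma/\gamma^*$. Then $J(u_\gamma)=\nu(1-t+tq)$. By the Cauchy--Schwarz inequality,
\[
\nu^2=\ip{u_{\gamma^*}}\ell^2\le J^*\ip\ell{\Lambda_{\gamma^*}\ell}=J^*\nu(1-t+t/q).
\]
Hence $J(u_\gamma)/J^*\le1+t(1-t)(q-1)^2/q\le(1+q)^2/(4q)$.

For the last claim put $\xi=\tilde W/\norm{\tilde W}$, $y=1-c+c\gamma^*\ge\gamma^*$ and
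\[
z=(I-\Pi_{\cP})\Lambda_{\gamma^*}\xi=\Lambda_{\gamma^*}\xi+(1-\gamma^*)\Pi_{\cP}\Pi\xi .
\]
Then $z\perp\cP$ and $\ip zW=y\norm{\tilde W}$, so $z/(y\norm{\tilde W})\in\cU$. The triangle inequality for the norm $J^{1/2}$ gives $J(z)^{1/2}\le\sqrt y+\iota/\sqrt{\gamma^*}\le\sqrt y\,(1+\iota/\gamma^*)$. Therefore $J^*\le(1+\iota/\gamma^*)^2/(y\norm{\tilde W}^2)$. It remains to note that $J(u_1)=(1-c+c/\gamma^*)/\norm{\tilde W}^2$.
\end{proof}

The cross terms in the next lemma come from pairs of units that affect each other. Such terms appear in \citet{savje}, and in the variance formula for the divergence operator on product spaces \citep{decreusefond}.

\begin{lemma}[Second moment bound]\label{lem:var}
Let $\psi_i=u(\bV_i)+\zeta_i$, where $u\in L^2(Q)$ has mean zero and $\zeta_i=\tX_i^T\bb(W_i)$ for a function $\bb$. Throughout $\mathcal M_N$,
\[
\E\Big[\Big(\sum_i\psi_ie_i\Big)^2\Big]\le(\sigma^2+v)\sum_i\E[\psi_i^2]+N\kappa v\norm{\Pi u}^2 .
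\]
\end{lemma}

\begin{proof}
The errors $\epsilon_i$ contribute at most $\sigma^2\sum_i\E[\psi_i^2]$ and no cross terms. Since $H_i\cap B_i^+=\emptyset$, we have $\E[\psi_i^2F_i^2]\le v\E[\psi_i^2]$. It remains to bound $\E[\psi_iF_i\psi_jF_j]$ for $i\ne j$.

We first claim that $\E[\zeta_iF_i\chi_jF_j]=0$ for every square-integrable function $\chi_j$ of the units in $B_j^+$. It suffices to show that one of the centred factors $F_i$ and $\tX_i$ involves no unit that enters the other factors. We use Condition iii) of Assumption \ref{ass:hidden} in three cases.

Suppose that $i$ and $j$ are adjacent in $D^X$. Then they are not adjacent in $D^F$, so $H_i\cap H_j^+=\emptyset$. A unit in $H_i\cap B_j$ would form a mixed triangle with $i$ and $j$. So $H_i$ is disjoint from $B_i^+\cup B_j^+\cup H_j$, and $F_i$ is the required factor.

Suppose that they are not adjacent in $D^X$ and $B_i\cap H_j=\emptyset$. Then $B_i$ is disjoint from $H_i^+\cup B_j^+\cup H_j$, and $\tX_i$ is the required factor.

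Suppose that they are not adjacent in $D^X$ and there is a unit $i'\in B_i\cap H_j$. An edge $\{i,j\}$ of $D^F$ would give a mixed triangle, so $H_i\cap H_j^+=\emptyset$. A unit $j'\in H_i\cap B_j$ would differ from $i'$ and give the alternating cycle $i,i',j,j'$. So $F_i$ is again the required factor. This proves the claim.

Write $u^{(i)}=u(\bV_i)$. Applying the claim twice gives $\E[\psi_iF_i\psi_jF_j]=\E[u^{(i)}F_iu^{(j)}F_j]$. Let $\mathcal F$ be generated by all units except $i$ and $j$. Given $\mathcal F$, the product $u^{(j)}F_i$ is a function of $\bV_j$ and $u^{(i)}F_j$ is a function of $\bV_i$. Thus
\[
\E[u^{(i)}F_iu^{(j)}F_j]=\E\big[\E[u^{(j)}F_i\mid\mathcal F]\,\E[u^{(i)}F_j\mid\mathcal F]\big].
\]
As $F_i$ depends on unit $j$ only through $\bS_j$, we may replace $u$ by $\Pi u$ in the first conditional expectation. Since $\Pi u$ is centred, its absolute value is at most $\norm{\Pi u}\Var(F_i\mid\mathcal F)^{1/2}$. The second is treated in the same way. The term is therefore at most $\frac12\norm{\Pi u}^2(\Inf_j(F_i)+\Inf_i(F_j))$. Summing over $i\ne j$ completes the proof.
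\end{proof}

\section{Proofs for Section \ref{sec:lower}}

Let $m=\min\{\lfloor d_F\rfloor,\lfloor\log^2N\rfloor\}$, so that $m/\log N\to\infty$.

\begin{lemma}[Blocks]\label{lem:blocks}
There are disjoint blocks of $m$ units, covering all but $o(N)$ units, with the following property. If $H_i^+$ is the block of $i$, and $H_i=\emptyset$ for uncovered units, then Conditions ii) and iii) of Assumption \ref{ass:hidden} hold.
\end{lemma}

\begin{proof}
The graph $D^F$ is a union of cliques of size $m$, so Condition ii) holds. Condition iii) can fail only through one of two configurations. The first is a pair of units in one block at distance one or two in $D^X$. The second is a pair of disjoint edges $\{i,i'\}$ and $\{j,j'\}$ of $D^X$ such that $i,j'$ share a block and $j,i'$ share a block.

Choose $\lfloor N/m\rfloor$ disjoint blocks uniformly at random. The expected number of these configurations is
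\[
O\big(N(1+d_X)^2\,m/N+(Nd_X)^2(m/N)^2\big)=O\big((1+d_X)^2m^2\big).
\]
Fix a choice with at most the expected number, and delete one block from each configuration. This leaves $O((1+d_X)^2m^3)=o(N)$ units uncovered.
\end{proof}

For $u\in\cU$ with finite moments of all orders, define $\bpsi,\bx\in\R^N$ by
\begin{equation}\label{eq:psi}
\begin{split}
\psi_i&=w\,u(\bV_i)+\zeta_i,\qquad\zeta_i=\tX_i^T\Sigma_X^{-1}\Big(\frac{1-W_i}{1-p}\,\bw_0+\frac{W_i}p\,\bw_1\Big),\\
x_i&=(\sigma^2+v)\psi_i+\kappa v\,w\,(\Pi u)(\bV_i).
\end{split}
\end{equation}
All moments of $\psi_i$ and $x_i$ are bounded uniformly in $i$ and $N$. We have $\E[\zeta_i\mid\bV_i]=0$ and $N^{-1}\sum_i\E[\zeta_i^2]\to K$. Together with \eqref{eq:lln} this gives
\begin{equation}\label{eq:limits}
\frac1N\sum_i\E[\psi_i^2]\to K+w^2\norm u^2\qquad\text{and}\qquad\frac1N\bpsi^T\bx\xrightarrow P\rho(u).
\end{equation}

\begin{lemma}[Least favourable prior]\label{lem:prior}
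Let $u$ be as above and let $\delta\in(0,1)$. There is a prior on the functions $f_i$, with the sets $H_i$ of Lemma \ref{lem:blocks}, such that
\begin{enumerate}[i)]
\item Assumption \ref{ass:hidden} holds with prior probability tending to one,
\item given $\bar\bV$, the vector $\bar{\mathbf F}$ has law $\mathcal N(0,(1-\delta)\Gamma)$, for a matrix $\Gamma=\Gamma(\bar\bV)$,
\item $\Sigma:=\sigma^2I+\Gamma$ satisfies $\E\big[|\Sigma\bpsi-\bx|^2\big]=o(N)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $s=\Pi u/\norm{\Pi u}$. If $\Pi u=0$, let $s$ be any bounded function of $\bS$ with mean zero and variance one. In both cases $s$ is centred, has finite moments of all orders, and satisfies $\ip su\,s=\Pi u$. Write $s_j=s(\bS_j)$.

Choose an integer $k\ge\max\{\kappa,2\}$ and $v_1,v_k\ge0$ with $v_1+v_k=v$ and $v_1+kv_k=\kappa v$. Sums over $l$ run over $\{1,k\}$. Attach an independent standard normal variable $\vartheta_T$ to each subset $T$ of a block. Put $F_i=0$ for uncovered units, and otherwise
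\[
F_i=\sqrt{1-\delta}\,\sum_l\sqrt{v_l}\,\binom{m-1}l^{-1/2}\sum_{\substack{i\in T\subseteq H_i^+\\|T|=l+1}}\vartheta_T\prod_{j\in T\setminus\{i\}}s_j .
\]

\emph{Proof of i).} Fix the coefficients. The products are centred and orthonormal. Hence $\E[F_i]=0$,
\[
\E[F_i^2]=(1-\delta)\sum_lv_l\chi_{il}\qquad\text{and}\qquad\sum_j\Inf_j(F_i)=(1-\delta)\sum_ll\,v_l\chi_{il},
\]
where $\chi_{il}$ is the average of the $\binom{m-1}l$ values $\vartheta_T^2$ in the inner sum. For large $N$ there are at least $m-1$ of them. By the Chernoff bound, $\chi_{il}>1/(1-\delta)$ has probability at most $e^{-c_\delta(m-1)}$ for some $c_\delta>0$. Since $m/\log N\to\infty$, a union bound proves i).

\emph{Proof of ii).} Given $\bar\bV$, the $F_i$ are linear in the $\vartheta_T$, so they are jointly Gaussian and centred. Different blocks are independent. Let $\Upsilon_i^l$ be the average of $\prod_{j\in T}s_j^2$ over the $l$-element subsets $T$ of $H_i$. Let $\Upsilon_{ij}^l$ be the same average over subsets of $H_i\setminus\{j\}$, with $\Upsilon_{ij}^0=1$. Two distinct units of a block lie in $\binom{m-2}{l-1}=\frac l{m-1}\binom{m-1}l$ common subsets of size $l+1$. Therefore
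\[
\Gamma_{ii}=\sum_lv_l\Upsilon_i^l,\qquad\Gamma_{ij}=\frac{s_is_j}{m-1}\sum_ll\,v_l\Upsilon_{ij}^{l-1}\quad(j\in H_i).
\]

\emph{Proof of iii).} We have $\E[s_j\psi_j]=w\ip su$. For a covered unit $i$ this gives
\begin{align*}
(\Sigma\bpsi-\bx)_i={}&\psi_i\sum_lv_l(\Upsilon_i^l-1)+\frac{s_i}{m-1}\sum_{j\in H_i}s_j\psi_j\sum_ll\,v_l(\Upsilon_{ij}^{l-1}-1)\\
&+\frac{\kappa v\,s_i}{m-1}\sum_{j\in H_i}\big(s_j\psi_j-\E[s_j\psi_j]\big).
\end{align*}
Each $\Upsilon$ is a U-statistic of fixed order with mean one, variance $O(1/m)$ and bounded sixteenth moment. It therefore tends to one in $L^8$, uniformly in its indices. By H\"older's inequality the first two terms tend to zero in $L^2$, uniformly in $i$. Units in a block are not adjacent in $D^X$, so their pairs $(s_j,\psi_j)$ are independent. The last term thus has second moment $O(1/m)$. Finally, each of the $o(N)$ uncovered units contributes $O(1)$.
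\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Apply Lemma \ref{lem:prior} with $u=u_{\gamma^*}$, which has finite moments of all orders by \eqref{eq:ugamma}. Put $\ell=\Lambda_{1/\gamma^*}u\in\cL$. Then
\[
x_i=(\sigma^2+v)\big(w\,\ell(\bV_i)+\zeta_i\big).
\]
This is a regression function of the form allowed in \eqref{eq:outcome}. The coefficient of $W$ in $\ell$ is $\ip u\ell=J^*$. So the value $t_N$ of the target \eqref{eq:target} at this regression function is nonrandom, and
\[
t_N\to(\sigma^2+v)(w^2J^*+K)=\rho^*>0 .
\]

Let the errors be $\mathcal N(0,\sigma^2)$ and draw the hidden features from the prior. Independently draw $\beta\sim\mathcal N(0,1)$, and use the regression function $\beta x_i$. Then $\tau_N=\beta t_N$. Given $\beta$ and $\bar\bV$, the outcome vector has law $\mathcal N(\beta\bx,\Sigma_\delta)$, where
\[
\Sigma_\delta=\sigma^2I+(1-\delta)\Gamma\succeq(1-\delta)\Sigma .
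\]
The posterior law of $\sqrt N\tau_N$ is therefore normal, with variance
\[
\frac{Nt_N^2}{1+\bx^T\Sigma_\delta^{-1}\bx}\ge\frac{(1-\delta)Nt_N^2}{1+\bx^T\Sigma^{-1}\bx}.
\]
Put $\mathbf r=\Sigma\bpsi-\bx$. Then $\bx^T\Sigma^{-1}\bx=\bx^T\bpsi-\bx^T\Sigma^{-1}\mathbf r$. The last term is at most $|\bx||\mathbf r|/\sigma^2=o_P(N)$ in absolute value. By \eqref{eq:limits}, the posterior variance is at least $(1-\delta)\rho^*+o_P(1)$.

For a normal posterior, the expected truncated squared loss is minimized at the posterior mean, because the loss is symmetric and nondecreasing in the absolute error. The Bayes risk of any estimator therefore has lower limit at least $\E[\min\{(1-\delta)\rho^*Z^2,L\}]$, where $Z$ is standard normal. The loss is bounded by $L$, and the prior mass outside $\mathcal M_N$ tends to zero. So the same bound holds for the supremum over $\mathcal M_N$. Now let $\delta\to0$ and $L\to\infty$. The quantities $Q,\sigma,v,\kappa$ and $H_i$ are nonrandom under the prior, so the estimator may depend on them.
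\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:W}]
Take the blocks of Lemma \ref{lem:blocks}, zero regression coefficients and $\mathcal N(0,\sigma^2)$ errors. Consider the two choices
\[
F_i^\pm=\pm\{N(m-1)\}^{-1/2}\sum_{j\in H_i}(W_j-p).
\]
Their variances and total influences are at most $1/N$, so both lie in $\mathcal M_N$ for large $N$. The Kullback--Leibler divergence between the two laws of the data is at most $2/\sigma^2$. Every test between them therefore has maximal error probability at least $e^{-2/\sigma^2}/4$ \citep[Theorem 2.2]{tsybakov}. The two global effects differ by $(2-o(1))|\pi-\eta|\sqrt{(m-1)/N}$, and $m\to\infty$. So for large $N$ the maximal truncated risk is at least $Le^{-2/\sigma^2}/4$. Let $L\to\infty$.
\end{proof}

\section{Proofs for Section \ref{sec:eff}}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $\bpsi$ be given by \eqref{eq:psi} with $u=u_\gamma^A$. We first show that, uniformly over $\mathcal M_N$,
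\begin{equation}\label{eq:expansion}
\sqrt N(\hat\tau_\gamma^A-\tau_N)=\frac1{\sqrt N}\sum_i\psi_ie_i+o_P(1).
\end{equation}

Let $\Lambda_\gamma^A$ be $\Lambda_\gamma$ with $\E[\,\cdot\mid A]$ in place of $\Pi$. Recall that $\tX_i$ is centred and independent of $\bV_i$. By \eqref{eq:lln}, the average of $\bM_i$ over a level set of $A$ converges in probability to the corresponding value of $(\E[\bphi\mid A]^T,0,0)^T$. In the same way,
\[
\hat G:=\frac1N\bar\bM^T\hat\Lambda_\gamma\bar\bM\xrightarrow P\operatorname{diag}\Big(\E[\bphi(\Lambda_\gamma^A\bphi)^T],\ (1-p)\Sigma_X,\ p\Sigma_X\Big),
\]
which is invertible. These statements involve only $\bar\bV$, whose law is constant over $\mathcal M_N$.

When $\hat G$ is invertible, $\hat\tau_\gamma^A-\tau_N=N^{-1}\sum_i\hat\psi_ie_i$, where $\hat\bpsi=\hat\Lambda_\gamma\bar\bM\hat G^{-1}\boldsymbol\omega_N$. Let $\bR_i$ consist of $\bM_i$ and the indicators of the values of $A_i$. Its expectation $\bR^\circ$ does not depend on $i$. By the limits above, $\hat\psi_i=\hat{\mathbf c}^T\bR_i$, where $\hat{\mathbf c}$ converges in probability to a constant vector $\mathbf c$ with $\mathbf c^T\bR_i=\psi_i$. In particular $\mathbf c^T\bR^\circ=0$.

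We have $N^{-1}\bar\bM^T\hat\bpsi=\boldsymbol\omega_N$, and the entry of $\boldsymbol\omega_N$ for the constant regressor is zero. Hence $\sum_i\hat\psi_i=0$, and
\[
\frac1{\sqrt N}\sum_i\hat\psi_ie_i=\hat{\mathbf c}^T\frac1{\sqrt N}\sum_i(\bR_i-\bR^\circ)e_i-\hat{\mathbf c}^T\Big(\frac1N\sum_i(\bR_i-\bR^\circ)\Big)\frac1{\sqrt N}\sum_ie_i .
\]
Lemma \ref{lem:var} applies to each coordinate of $\bR_i-\bR^\circ$. So the first normalized sum on the right is uniformly $O_P(1)$, and we may replace $\hat{\mathbf c}$ by $\mathbf c$ there. The second moment of $N^{-1/2}\sum_ie_i$ is at most $\sigma^2+(1+d_F)v$. By \eqref{eq:lln} and \eqref{eq:degree}, the second term is uniformly $O_P(\{(1+d_X)(1+d_F)/N\}^{1/2})=o_P(1)$. This proves \eqref{eq:expansion}.

The function $z\mapsto\min\{z^2,L\}$ is bounded and Lipschitz, so the remainder in \eqref{eq:expansion} does not affect the risk. Lemma \ref{lem:var} and \eqref{eq:limits} give $\overline R(\hat\tau_\gamma^A)\le\rho(u_\gamma^A)$.

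For the converse, use $\mathcal N(0,\sigma^2)$ errors and the prior of Lemma \ref{lem:prior} for $u_\gamma^A$. The expansion \eqref{eq:expansion} holds under this prior, by its uniformity and part i) of that lemma. Given $\bar\bV$, its leading term is centred normal with variance at least
\[
(1-\delta)\bpsi^T\Sigma\bpsi/N=(1-\delta)\bpsi^T\bx/N+o_P(1)\xrightarrow P(1-\delta)\rho(u_\gamma^A).
\]
Letting $\delta\to0$ and $L\to\infty$ gives $\underline R(\hat\tau_\gamma^A)\ge\rho(u_\gamma^A)$.

Statements i) and ii) are special cases. For iii), take successively finer finite partitions $A_n$ that generate the $\sigma$-field of $\bS$. By martingale convergence, $\E[\bphi\mid A_n]\to\Pi\bphi$ in $L^2$. Hence $u_{\gamma^*}^{A_n}\to u_{\gamma^*}$ in $L^2$, and $\rho$ is continuous.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ratio}]
By \eqref{eq:rhoJ} and $K\ge0$, we have $\rho(u_\gamma)/\rho^*\le J(u_\gamma)/J^*$. Now combine Theorem \ref{thm:upper} with Lemma \ref{lem:hilbert}. The second inequality in \eqref{eq:ratio} holds because $(1+\gamma)^2/(4\gamma)$ decreases on $(0,1]$ and $\gamma^*>1/(1+\kappa)$.
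\end{proof}

The proof of Theorem \ref{thm:graph} uses a parity construction along an open path, as in completeness proofs for d-separation \citep{geiger}. Here we must also control which sources lie on the path.

\begin{lemma}[A minimal open path]\label{lem:path}
Suppose that $\bS\subseteq\bC$ and that $\bP$ does not d-separate $W$ from $\bS\setminus\bP$. Then there is a path $q$ in $\bC\cup\{W\}$ from $W$ to some $S^\circ\in\bS\setminus\bP$, with $n\ge0$ colliders, and there are directed paths $q_1,\dots,q_n$ from these colliders to $\bP$, possibly of length zero, such that
\begin{enumerate}[i)]
\item the $q_l$ are pairwise disjoint and meet $q$ only in their first nodes,
\item the only nodes of $\bP$ on these paths are the last nodes of the $q_l$,
\item the only node of $\bS\setminus\bP$ on these paths is $S^\circ$.
\end{enumerate}
\end{lemma}

\begin{proof}
A path from $W$ to a covariate that leaves $\bC\cup\{W\}$ is blocked at $Y$, so we work in this subgraph. Call a walk open if each noncollider occurrence is outside $\bP$ and each collider occurrence has a descendant in $\bP$. Among the open walks from $W$ to $\bS\setminus\bP$, choose $q$ with the fewest colliders, and subject to this the shortest. It has no inner node in $\bS\setminus\bP$.

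The walk $q$ is a path. Otherwise, cut out the part between two occurrences of a node. If that node becomes a noncollider, one of its occurrences was a noncollider. If it becomes a collider, then either its first occurrence was a collider or, by acyclicity, the removed part contained a collider descending from it. So the shorter walk is open and has no more colliders, a contradiction.

Let $q_l$ be a shortest directed path from the $l$th collider to $\bP$. Then ii) holds. Suppose that $q_l$ meets $q$ in a further node $U$. Replace the part of $q$ between the collider and $U$ by the corresponding part of $q_l$. The new walk is open, and the $l$th collider has become a noncollider. If $U$ turns from a noncollider into a collider, the removed part contained a collider, since otherwise it would close a directed cycle. The number of colliders thus decreases, a contradiction.

If two of the $q_l$ meet, a detour through a common node replaces at least two colliders by one. If $q_l$ has a node of $\bS\setminus\bP$ after its first, we can end the walk there with fewer colliders. Both are impossible, which proves i) and iii).
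\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:graph}]
i) The d-separation gives $\E[W\mid\bP,\bS]=\E[W\mid\bP]$. As $\tilde W=W-\E[W\mid\bP]$, we obtain $\Pi u_1=0$. So $u_1$ minimizes both terms of \eqref{eq:rho}.

ii) The upper bound is Theorem \ref{thm:ratio}. The last sentence of the statement follows from \eqref{eq:rhoJ}. By \eqref{eq:hilbert} and $K=0$, it remains to find laws with $c\to1/2$ and $\iota\to0$.

Take the paths of Lemma \ref{lem:path}. Deleting the colliders splits $q$ into $n+1$ segments. Each has exactly one node without a parent on $q$. In the first segment this node is not $W$, because no covariate is a child of $W$. Give these nodes independent binary values $U_0,\dots,U_n$. Let every other covariate in a segment copy its parent on $q$. Let the $l$th collider be $Z_l=U_{l-1}\oplus U_l$, the sum modulo two, and copy this value along $q_l$. Set all remaining covariates to zero. Then $\bP$ carries the same information as $(Z_1,\dots,Z_n)$. Likewise, $\bS$ carries the same information as $U_n$ and $(Z_l)_{l\in\mathcal J}$, where $\mathcal J$ is the set of $l$ for which $q_l$ ends in $\bS$. We distinguish two cases.

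The first case is $\mathcal J=\{1,\dots,n\}$, which includes $n=0$. Let all $U_l$ be fair. Let $W$ equal $U_0$, flipped independently with probability $(1-2^{-1/2})/2$. Then $(U_0,W)$ is independent of $\bP$, while $\bS$ determines all $U_l$. So $\tilde W=W-1/2$ and $\Pi\tilde W=2^{-1/2}(U_0-1/2)$. Hence $c=1/2$ and $\iota=0$.

The second case is $\mathcal J\ne\{1,\dots,n\}$. Let $W=U_0$ with $p=\Prob(U_0=1)=(1+2^{-1/2})/2$. Let $U_1,\dots,U_{n-1}$ be fair and let $\Prob(U_n=1)=\delta$. Given $(W,U_n)$, the vector $(Z_1,\dots,Z_n)$ is uniform among those with parity $Z_+=W\oplus U_n$. Every proper subvector is thus independent of $(W,U_n)$. For functions of $(W,U_n)$, conditioning on $\bP$ therefore amounts to conditioning on $Z_+$, and conditioning on $\bS$ to conditioning on $U_n$.

Now $W=Z_++U_n(2W-1)$. As $\delta\to0$, both values of $Z_+$ have probability bounded away from zero, so $\E[U_n\mid Z_+]=O(\delta)$. With errors that are uniform on the support,
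\[
\tilde W=U_n(2W-1)+O(\delta),\qquad\Pi\tilde W=2^{-1/2}U_n+O(\delta),\qquad\Pi_{\cP}\Pi\tilde W=O(\delta).
\]
Thus $\norm{\tilde W}^2=\delta+O(\delta^2)$ and $\norm{\Pi\tilde W}^2=\delta/2+O(\delta^2)$. Hence $c\to1/2$ and $\iota=O(\sqrt\delta)$.

To obtain strictly positive laws, flip the output of every structural equation independently with a probability tending to zero. The state space is finite, so the conditional expectations above stay bounded and converge on the support of the original law. Hence $c$ and $\iota$ converge to their original values.
\end{proof}

\begin{proof}[Computations for Example \ref{ex:running}]
We have $p=1/2$ for every $\delta$, so $K$ does not depend on $\delta$. Further,
\[
\E[W\mid C_1]=(1-\delta)C_1+\delta/2,\qquad\norm{\tilde W}^2=\delta(2-\delta)/4,\qquad\Pi\tilde W=C_3/2 .
\]
Thus $c=1/(2-\delta)$, $\iota=0$ and $\norm{u_1}^2\to\infty$. In particular $K$ is negligible, and $\rho(u)/\rho_0$ has the same limit as $J(u)/\norm{u_1}^2$ for each of the three weights. Also $\gamma^*\to1/(1+\kappa)$.

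The first row of the table is the limit of $1-c+c/\gamma^*$. Both bounds on $J(u_1)/J^*$ in \eqref{eq:hilbert} tend to $(\kappa+2)^2/(4\kappa+4)$, which gives the third row. For the second row, apply Theorem \ref{thm:upper} with $\cP$ spanned by $1$, $C_1$ and $C_3$. This is permitted because the error of the estimator does not depend on $g$. The residual of $W$ is now $\tilde W-\Pi\tilde W$, which $\Pi$ maps to zero. The corresponding weight therefore has $J=\norm{u_1}^2/(1-c)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:W}]
If $\bS=\{W\}$, the constraints $\E[u]=0$ and $\ip uW=1$ force $\Pi u=(W-p)/\{p(1-p)\}$ for every $u\in\cU$. If $\bS\supseteq\bP\cup\{W\}$, then $\Pi u_1=u_1$. In both cases $\Lambda_{1/\gamma^*}u_1\in\cL$, so $u_1=u_{\gamma^*}$. Substituting into \eqref{eq:rho} with $K=0$ and $w=1$ gives the two formulas.
\end{proof}

\end{document}
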